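\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bp}{{\bar{\phi}}}
\newcommand{\opt}{\textup{opt}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tz}{\tilde{z}}

\title{\LARGE \bf Convergence Rates of the Mirror Descent Method:\\
Short Proofs via the Bregman Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the convergence theorems that Li, Laib and Lestas obtained for the mirror descent (MD) method by means of integral quadratic constraints (IQCs). The Bregman divergence is the only Lyapunov function used. By the mean value theorem, an MD step is a gradient step on this function in suitable linear coordinates, and a short convexity argument then gives the exact worst-case rate. The rate conditions stated as linear matrix inequalities (LMIs) follow, since neither LMI can hold for a better rate. In particular, the discrete-time rate $(\kappa-1)/(\kappa+1)$, which those authors found numerically, is proved for all condition numbers.
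\end{abstract}

\section{Introduction}
The mirror descent (MD) method of Nemirovsky and Yudin \cite{NY} adapts gradient descent (GD) to a non-Euclidean geometry. Its classical Lyapunov function is the Bregman divergence between the iterate and the minimizer \cite{NY,KBB}.

When the objective and the distance generating function are smooth and strongly convex, the method converges exponentially. The obstacle to finding the rate is that the dynamics contain a composition of two gradients, which need not be monotone. Sun, Fazlyab and Shahrampour \cite{SFS} bounded the decay of the Bregman divergence, with a rate that is not tight in general. Li, Laib and Lestas \cite{LLL} separated the two gradients in a Lur'e system and gave three theorems: stability and convergence in continuous time, and an LMI condition for the rate in each of continuous and discrete time.

Their continuous-time proofs, completed in \cite{LLHL}, use the IQC theorem \cite{MR} with sector and Popov multipliers. Their discrete-time proof follows \cite{LRP}. It needs co-coercivity, the weighted off-by-one IQC and a dissipation argument for a system augmented by filter states. The rate itself is then found by solving the LMI numerically.

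We prove all three theorems under their original hypotheses, and use none of these tools:
\begin{enumerate}
\item In continuous time, one differential inequality for the Bregman divergence gives both input-output stability and the rate.
\item In discrete time, we show that the Bregman divergence contracts at every step with the exact worst-case rate. The LMI theorem follows by evaluating the LMI at two vectors, and no semidefinite program remains to be solved.
\end{enumerate}

Several ingredients are known. The continuous-time Lyapunov computation is classical, and the resulting rate appears in \cite{LLHL}. The inequality in Lemma~\ref{lem:step} is due to de Klerk, Glineur and Taylor \cite{dKGT} and Taylor, Hendrickx and Glineur \cite{THG}. Their proofs, and the streamlined one in \cite{BT}, combine interpolation inequalities with weights found by semidefinite programming. Our proof was obtained from that certificate by eliminating the gradient at the new point, after which only convexity and the quadratic upper bound are needed. The idea of transferring this inequality by a change of metric belongs to Uschmajew and Vandereycken \cite{UV}, who applied it to variable metric and inexact gradient methods; see also \cite{Gan} for the latter. An averaged metric is used for a variant of MD in \cite{GWS}. What we add is the direct proof of Lemma~\ref{lem:step} and the reduction of the theorems of \cite{LLL} to these elementary estimates.

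Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:ct} and~\ref{sec:dt} treat continuous and discrete time, and are independent of each other. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Norms are Euclidean, and symmetric matrices are ordered by semidefiniteness. For $0\le\mu\le L$, the class $S(\mu,L)$ consists of the $C^1$ functions $F:\mathbb{R}^d\to\mathbb{R}$ such that, for all $x,y$,
\[
\mu\|x-y\|^2\le(\nabla F(x)-\nabla F(y))^T(x-y)\le L\|x-y\|^2 .
\]
The Bregman divergence of $F$ is
\[
D_F(y,x)=F(y)-F(x)-(y-x)^T\nabla F(x).
\]
For $F\in S(\mu,L)$, integration along a segment gives
\begin{equation}\label{eq:quad}
\tfrac{\mu}{2}\|y-x\|^2\le D_F(y,x)\le\tfrac{L}{2}\|y-x\|^2 .
\end{equation}

\subsection{Gradients of convex functions}
We use the mean value theorem in the following standard form, which also shows that $\nabla F$ is Lipschitz.

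\begin{lemma}\label{lem:mvt}
For $F\in S(\mu,L)$ and $x,y\in\mathbb{R}^d$, there is a symmetric matrix $Q$ with $\mu I\le Q\le LI$ and $\nabla F(x)-\nabla F(y)=Q(x-y)$.
\end{lemma}
\begin{proof}
If $F$ is $C^2$, take $Q=\int_0^1\nabla^2F(y+t(x-y))\,dt$. In general, the mollifications of $F$ lie in $S(\mu,L)$, and their gradients converge pointwise to $\nabla F$. Their matrices $Q$ lie in a compact set, and any limit point has the required properties.
\end{proof}

\subsection{Mirror descent algorithm}
Throughout, $f\in S(\mu_f,L_f)$ and $\phi\in S(\mu_\phi,L_\phi)$ with $\mu_f,\mu_\phi>0$, and $\eta>0$ is the stepsize. The convex conjugate $\bp$ of $\phi$ lies in $S(\mu_\bp,L_\bp)$, where $\mu_\bp=1/L_\phi$ and $L_\bp=1/\mu_\phi$, and $\nabla\bp=(\nabla\phi)^{-1}$ \cite[Props.~11.3, 12.60]{RW}. The two versions of the MD method for minimizing $f$ over $\mathbb{R}^d$ are
\begin{align}
\dot z&=-\eta\nabla f(x), & x&=\nabla\bp(z),\label{eq:ct}\\
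z_{k+1}&=z_k-\eta\nabla f(x_k), & x_k&=\nabla\bp(z_k).\label{eq:dt}
\end{align}
We abbreviate
\[
m=\mu_f\mu_\bp,\qquad M=L_fL_\bp,\qquad \kappa_\phi=L_\phi/\mu_\phi .
\]

Let $x^\opt$ be the minimizer of $f$ and $z^\opt=\nabla\phi(x^\opt)$. Put $\tx=x-x^\opt$, $\tz=z-z^\opt$ and
\[
V(\tz)=D_\bp(z^\opt+\tz,z^\opt).
\]
Then $V\in S(\mu_\bp,L_\bp)$, $V(0)=0$, $\nabla V(0)=0$ and $\nabla V(\tz)=\tx$. Substituting $\bp(z)=x^Tz-\phi(x)$ shows that $V(\tz)=D_\phi(x^\opt,x)$. Hence, by \eqref{eq:quad},
\begin{equation}\label{eq:equiv}
2\mu_\bp V(\tz)\le\|\tx\|^2\le 2L_\bp V(\tz).
\end{equation}
Since $\nabla f(x^\opt)=0$, Lemma~\ref{lem:mvt} provides at each point a symmetric matrix $Q$ with
\begin{equation}\label{eq:key}
\nabla f(x)=Q\tx=Q\nabla V(\tz),\qquad \mu_fI\le Q\le L_fI .
\end{equation}
Thus MD is a preconditioned gradient method for $V$. All three proofs start from this identity.

\section{Continuous-time mirror descent method}\label{sec:ct}
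\subsection{The Lur'e system}
The stability theorem of \cite{LLL} concerns the interconnection
\begin{equation}\label{eq:loop}
v=Gw+g,\qquad w=\Delta(v)+e .
\end{equation}
Here $G(s)=C(sI-A)^{-1}B+D$, with
\begin{equation}\label{eq:ABCD}
\left[\begin{array}{c|c}A&B\\ \hline C&D\end{array}\right]
=\left[\begin{array}{c|cc}
-\eta m&-\eta&-\eta\mu_f\\ \hline
\mu_\bp&0&1\\ 1&0&0
\end{array}\right]\otimes I_d ,
\end{equation}
and $\Delta(v)=(\Delta_1(v_1),\Delta_2(v_2))$, with
\begin{align*}
\Delta_1(v_1)&=\nabla f(x^\opt+v_1)-\mu_fv_1,\\
\Delta_2(v_2)&=\nabla V(v_2)-\mu_\bp v_2 .
\end{align*}
The interconnection is called \emph{stable} if locally square integrable inputs $(g,e)$ determine $(v,w)$ uniquely and causally, and
\begin{equation}\label{eq:gain}
\int_0^T\|(v,w)\|^2dt\le c\int_0^T\|(g,e)\|^2dt
\end{equation}
for a constant $c$ independent of $T$ and of the inputs.

\subsection{Stability and convergence}
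The first result contains \cite[Theorem~2]{LLL}.

\begin{theorem}\label{thm:stab}
The interconnection \eqref{eq:loop} is stable. Moreover, every solution of \eqref{eq:ct} satisfies
\begin{equation}\label{eq:ctrate}
\|\tx(t)\|\le\sqrt{\kappa_\phi}\,\exp(-\eta mt)\,\|\tx(0)\|,\qquad t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Consider \eqref{eq:ct} with a disturbance, $\dot z=-\eta\nabla f(x)+r$. By \eqref{eq:key}, almost everywhere along a solution,
\begin{equation}\label{eq:diss}
\dot V\le-\eta\mu_f\|\tx\|^2+\tx^Tr .
\end{equation}
For $r=0$, \eqref{eq:equiv} gives $\dot V\le-2\eta mV$, and then \eqref{eq:ctrate}.

Now realize $G$ as $\dot{\tz}=A\tz+Bw$, $\tz(0)=0$. The loop equations can be solved in the order
\begin{align*}
v_2&=\tz+g_2, & w_2&=\Delta_2(v_2)+e_2,\\
v_1&=\mu_\bp\tz+w_2+g_1, & w_1&=\Delta_1(v_1)+e_1 .
\end{align*}
So $v$, $w$ and $\dot{\tz}$ are globally Lipschitz functions of $(\tz,g,e)$ that vanish at the origin. In particular, the loop has a unique global solution, which depends causally on the inputs.

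When $g=e=0$, these equations give $v_1=\tx$ and $\dot{\tz}=-\eta(w_1+\mu_fv_1)=-\eta\nabla f(x)$. For general inputs we therefore have $\dot{\tz}=-\eta\nabla f(x)+r$, with $\|r\|$ at most a constant times $\|(g,e)\|$. Insert $\tx^Tr\le\frac{\eta\mu_f}{2}\|\tx\|^2+\frac{1}{2\eta\mu_f}\|r\|^2$ into \eqref{eq:diss} and integrate. As $V\ge0$, $V(0)=0$ and $\|\tx\|\ge\mu_\bp\|\tz\|$, we obtain
\[
(\eta m)^2\int_0^T\|\tz\|^2dt\le\int_0^T\|r\|^2dt .
\]
The Lipschitz bound on $(v,w)$ now gives \eqref{eq:gain}.
\end{proof}

\subsection{Convergence rate}
The next statement is \cite[Theorem~3]{LLL}, except that there the matrices $\tilde C$ and $\tilde D$ have a particular form, built from sector and Popov multipliers.

\begin{theorem}\label{thm:ct}
Suppose that, for some $P>0$ and some matrices $\tilde C,\tilde D$,
\[
\begin{bmatrix}PA+A^TP+2\rho P&-PB-\tilde C^T\\
-B^TP-\tilde C&-(\tilde D+\tilde D^T)\end{bmatrix}\le0 .
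\]
Then \eqref{eq:ct} converges exponentially with rate $\rho$, namely $\|\tx(t)\|\le\sqrt{\kappa_\phi}\exp(-\rho t)\|\tx(0)\|$.
\end{theorem}
\begin{proof}
The upper left block equals $2(\rho-\eta m)P$. Hence $\rho\le\eta m$, and \eqref{eq:ctrate} applies.
\end{proof}

\section{Discrete-time mirror descent method}\label{sec:dt}
\subsection{One gradient step}
We first prove the function value estimate of \cite{dKGT,THG}, normalized to unit stepsize.

\begin{lemma}\label{lem:step}
Let $0\le\rho\le1$ and $h\in S(1-\rho,1+\rho)$, with $h(0)=0$ and $\nabla h(0)=0$. Then $h(y-\nabla h(y))\le\rho^2h(y)$ for all $y$.
\end{lemma}
\begin{proof}
The function $F=h-\frac{1-\rho}{2}\|\cdot\|^2$ lies in $S(0,2\rho)$, and $F(b)\le\rho\|b\|^2$ for all $b$ by \eqref{eq:quad}. Write $\nabla F(y)=2\rho c$; if $\rho=0$, then $F=0$ and we take $c=0$. The new point $y_+=y-\nabla h(y)$ is
\[
y_+=\rho(y-2c)=\rho\big(y-(1+\rho)c\big)+(1-\rho)(-\rho c).
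\]
Convexity, followed by the upper bound in \eqref{eq:quad} around $y$ and around $0$, gives
\begin{align*}
F(y_+)&\le\rho F\big(y-(1+\rho)c\big)+(1-\rho)F(-\rho c)\\
&\le\rho\big(F(y)-\rho(1-\rho^2)\|c\|^2\big)+(1-\rho)\rho^3\|c\|^2\\
&=\rho^2F(y)+\rho(1-\rho)\big(F(y)-\rho\|c\|^2\big).
\end{align*}
By convexity again,
\[
F(y)-\rho\|c\|^2\le F(y)-F(c)\le2\rho\,c^T(y-c).
\]
Consequently,
\begin{align*}
F(y_+)-\rho^2F(y)&\le2\rho^2(1-\rho)\,c^T(y-c)\\
&=\tfrac{1-\rho}{2}\big(\rho^2\|y\|^2-\|y_+\|^2\big),
\end{align*}
which is $h(y_+)\le\rho^2h(y)$.
\end{proof}

\subsection{Convergence rate}
Define
\[
\rho_\star=\max\{|1-\eta m|,\ |1-\eta M|\}.
\]

\begin{theorem}\label{thm:rate}
If $\rho_\star\le1$, the iterates of \eqref{eq:dt} satisfy $V(\tz_{k+1})\le\rho_\star^2V(\tz_k)$ for all $k$, and
\[
\|\tx_k\|\le\sqrt{\kappa_\phi}\,\rho_\star^k\,\|\tx_0\| .
\]
\end{theorem}
\begin{proof}
Fix $k$. By \eqref{eq:key}, $\tz_{k+1}=\tz_k-R^2\nabla V(\tz_k)$, where $R=(\eta Q)^{1/2}$. Let $h(y)=V(Ry)$, so that $\nabla h(y)=R\nabla V(Ry)$. Since $\eta\mu_fI\le R^2\le\eta L_fI$,
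\[
h\in S(\eta m,\eta M)\subseteq S(1-\rho_\star,1+\rho_\star).
\]
At $y=R^{-1}\tz_k$ we have $R(y-\nabla h(y))=\tz_{k+1}$, so Lemma~\ref{lem:step} reads $V(\tz_{k+1})\le\rho_\star^2V(\tz_k)$. The matrix $R$ depends on $k$, but does not appear in this inequality. Iterating it and using \eqref{eq:equiv} completes the proof.
\end{proof}

We turn to \cite[Theorem~4]{LLL}, and write its LMI as a quadratic form. Let
\[
K=\operatorname{diag}(L_f-\mu_f,\ L_\bp-\mu_\bp)\otimes I_d .
\]
For $\xi=(z,\zeta_1,\zeta_2)\in\mathbb{R}^d\times\mathbb{R}^{2d}\times\mathbb{R}^{2d}$ and $u\in\mathbb{R}^{2d}$, and with the matrices in \eqref{eq:ABCD}, put
\[
s=K(Cz+Du)-u,\qquad \xi_+=(z+Az+Bu,\ 0,\ -s).
\]
In the notation of \cite{LLL}, $\hat A\xi+\hat Bu=\xi_+$ and $\hat C\xi+\hat Du=(s,u,s+\bar\rho^2\zeta_2,u)$. The LMI thus says that, for all $\xi$ and $u$,
\begin{equation}\label{eq:lmi}
\xi_+^TP\xi_+-\rho^2\xi^TP\xi+2u^T\big(\alpha s+\beta(s+\bar\rho^2\zeta_2)\big)\le0 .
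\end{equation}

\begin{theorem}\label{thm:dt}
Let $0\le\bar\rho\le\rho\le1$, and suppose that \eqref{eq:lmi} holds for some $P>0$ and diagonal $\alpha,\beta\ge0$. Then \eqref{eq:dt} converges with rate $\rho$, namely $\|\tx_k\|\le\sqrt{\kappa_\phi}\,\rho^k\|\tx_0\|$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rate}, it suffices to show that $\rho_\star\le\rho$.

First take $u=0$. The linear map $\xi\mapsto\xi_+$ is then block triangular, with leading block $(1-\eta m)I_d$. At an eigenvector for the eigenvalue $1-\eta m$, \eqref{eq:lmi} gives $|1-\eta m|\le\rho$.

Next take $\xi=(z,0,0)$ with $z\ne0$, and $u=K(L_\bp z,z)$. Then $Cz+Du=(L_\bp z,z)$, so $s=0$ and $\xi_+=(1-\eta M)\xi$. Now \eqref{eq:lmi} gives $|1-\eta M|\le\rho$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} shows that the gap between the rates of \cite{SFS} and \cite{LLL} is not caused by the choice of the Bregman divergence as Lyapunov function. It comes from the way the decrease of that function is estimated in \cite{SFS}.
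\end{remark}

\subsection{Stepsize selection}
We have $\rho_\star<1$ exactly when $\eta<2/M$. The minimum of $\rho_\star$ is attained where $1-\eta m=\eta M-1$, which gives
\[
\eta=\frac{2}{L_fL_\bp+\mu_f\mu_\bp},\qquad
\rho_\star=\frac{\kappa-1}{\kappa+1},\qquad \kappa=\frac Mm .
\]
In \cite{LLL}, this stepsize was chosen by analogy with GD, and the rate was obtained by solving the LMI numerically. Theorem~\ref{thm:rate} proves the rate for all parameter values, without having to decide whether the LMI is feasible.

\section{Examples}\label{sec:ex}
Let $f(x)=\frac12x^TQx$ and $\bp(z)=\frac12z^THz$, so that $V=\bp$.

\subsection{Continuous-time MD method}
For $Q=\mu_fI$ and $H=\mu_\bp I$, the solution is $x(t)=\exp(-\eta mt)x(0)$. The exponent in \eqref{eq:ctrate} is therefore optimal.

\subsection{Discrete-time MD method}
The same pair gives $x_{k+1}=(1-\eta m)x_k$, and the pair $Q=L_fI$, $H=L_\bp I$ gives $x_{k+1}=(1-\eta M)x_k$. Hence $\rho_\star$ is the exact worst-case rate for every $\eta\le2/M$, and the method can diverge for every larger stepsize.

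The function $V$ cannot be replaced by $\|\tz\|^2$ in the one-step inequality. Take
\[
Q=\begin{bmatrix}5&4\\4&5\end{bmatrix},\quad
H=\begin{bmatrix}1&0\\0&9\end{bmatrix},\quad
z_0=\begin{bmatrix}4\\-1\end{bmatrix}.
\]
Here $m=1$ and $M=81$, and the optimal stepsize $\eta=1/41$ gives $z_1=(180,-12)/41$. The squared norm grows from $17$ to about $19.4$, while $V$ falls from $12.5$ to about $10.0$.

\section{Conclusion}\label{sec:con}
The three convergence theorems of \cite{LLL} have been derived from the mean value theorem and the quadratic bounds \eqref{eq:quad}, with no IQCs or frequency-domain arguments. In both continuous and discrete time, the Bregman divergence alone certifies the exact worst-case rate of the unconstrained MD method.

\begin{thebibliography}{99}
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

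\bibitem{KBB} W.~Krichene, A.~Bayen, and P.~L. Bartlett, ``Accelerated mirror descent in continuous and discrete time,'' in \emph{Advances in Neural Information Processing Systems}, vol.~28, 2015.

\bibitem{SFS} Y.~Sun, M.~Fazlyab, and S.~Shahrampour, ``On centralized and distributed mirror descent: Convergence analysis using quadratic constraints,'' arXiv:2105.14385.

\bibitem{LLL} M.~Li, K.~Laib, and I.~Lestas, ``Convergence rate bounds for the mirror descent method: IQCs and the Bregman divergence,'' in \emph{IEEE Conference on Decision and Control}, 2022, arXiv:2204.00502.

\bibitem{LLHL} M.~Li, K.~Laib, T.~Hatanaka, and I.~Lestas, ``Convergence rate bounds for the mirror descent method: IQCs, Popov criterion and Bregman divergence,'' arXiv:2304.03886.

\bibitem{MR} A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, pp.~819--830, 1997.

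\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, pp.~57--95, 2016.

\bibitem{dKGT} E.~de Klerk, F.~Glineur, and A.~B. Taylor, ``On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions,'' \emph{Optim. Lett.}, vol.~11, no.~7, pp.~1185--1199, 2017.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Exact worst-case convergence rates of the proximal gradient method for composite convex minimization,'' \emph{J. Optim. Theory Appl.}, vol.~178, no.~2, pp.~455--476, 2018.

\bibitem{BT} D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut, and A.~Taylor, ``Finding simple proofs for first-order optimization,'' arXiv:2607.08753.

\bibitem{UV} A.~Uschmajew and B.~Vandereycken, ``A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions,'' arXiv:2106.08020.

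\bibitem{Gan} O.~Gannot, ``A frequency-domain analysis of inexact gradient methods,'' arXiv:1912.13494.

\bibitem{GWS} S.~Gunasekar, B.~Woodworth, and N.~Srebro, ``Mirrorless mirror descent: A natural derivation of mirror descent,'' arXiv:2004.01025.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\end{thebibliography}
\end{document}
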